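\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Early Stopping in Discrete Diffusion Models:\\ Sharp Statistical and Computational Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

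\begin{abstract}
A discrete diffusion model is trained only down to some noise level $\delta>0$, and convergence bounds on $\{0,1\}^d$ pay for this with an error of order $d\delta$. We ask how much of this error a sampler can remove. Let $\epsilon$ be the score entropy error above level $\delta$. We show that the best possible total variation error to an arbitrary data distribution is of order $\min(1,e^{2d\delta}\sqrt\epsilon)$. The data can therefore be recovered up to $d\delta=\frac14\log(1/\epsilon)$. Efficient recovery has a different threshold, $d\delta=\frac1{\pi^2}\log(1/\epsilon)$. Below it, it suffices to append $\mathrm{polylog}(1/\epsilon)$ score evaluations to the uniformization sampler of Chen and Ying. Between the two thresholds, for $\log d\ll d\delta\ll d$, every sampler needs $e^{\Omega(d\delta)}$ evaluations. The constant $\pi^2$ comes from an extrapolation problem for Poisson mixtures, which arises when the forward process is uniformized.
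\end{abstract}

\section{Introduction}
A discrete diffusion model corrupts data with a continuous-time Markov chain (CTMC), learns the probability ratios between neighboring states, and uses these ratios to run the chain backward \cite{CBD22,BSD24,LME24}. The ratios are called the discrete score. They can blow up as the noise vanishes, so training and sampling usually stop at a positive noise level $\delta$.

Chen and Ying \cite{CY24} analyzed this procedure for independent bit flips on $\{0,1\}^d$. Write $p(t)$ for the law of the data at noise level $t$, and $\epsilon$ for the score entropy error accumulated above level $\delta$. Their results give the following picture.
\begin{itemize}
\item Uniformization simulates the learned reversed chain without discretization error, using $O(d\log(d/\epsilon\delta))$ score evaluations.
\item The output is within $O(\sqrt\epsilon)$ of $p(\delta)$ in total variation (TV), and hence within $O(\sqrt\epsilon+d\delta)$ of the data distribution $p(0)$.
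\item To balance the two terms, the score has to be learned down to $\delta\asymp\sqrt\epsilon/d$. The bound on the distance to $p(0)$ is of order one once $\delta\ge1/d$.
\end{itemize}
The term $d\delta$ is a real error of that sampler. However, $p(\delta)$ determines $p(0)$, so a different sampler might avoid it. This suggests a question: \emph{how large can $\delta$ be if we still want to sample the clean data, and what does it cost?} We find two different thresholds.
\begin{itemize}
\item \emph{Early stopping amplifies the score error but forces no bias.} The optimal TV error is of order $\min(1,e^{2d\delta}\sqrt\epsilon)$. A simple rejection sampler attains it with $\mathrm{poly}(d,1/\epsilon)$ evaluations. The statistical threshold is thus $\delta=\log(1/\epsilon)/(4d)$.
\item \emph{Below $\delta=\log(1/\epsilon)/(\pi^2d)$, the bias can be removed cheaply.} We continue uniformization below $\delta$ with rates extrapolated by a linear program. The continuation takes $\mathrm{polylog}(1/\epsilon)$ evaluations, independently of $d$. Its TV error is $\epsilon^{1/2-o(1)}$ whenever $d\delta=o(\log(1/\epsilon))$.
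\item \emph{The constant $\pi^2$ is optimal among all samplers.} Between the thresholds, and for $\log d\ll d\delta\ll d$, even TV error $1/5$ requires $e^{\Omega(d\delta)}=\epsilon^{-\Omega(1)}$ evaluations.
\end{itemize}
The upper bounds assume nothing about the data distribution.

\paragraph{Organization of this paper}
Section \ref{sec:prelim} collects the facts about Poisson mixtures on which the results rest. Section \ref{sec:frame} recalls the diffusion model and rewrites it in terms of these mixtures. Section \ref{sec:main} presents the algorithms and the theorems. The longer proofs are in Appendix \ref{app}.

\subsection{Related works}
\paragraph*{Theory of Discrete Diffusion Models}
The closest earlier work is \cite{CY24}. We use its setting, and we call its sampler as a subroutine. Later analyses cover $\tau$-leaping and other discretizations \cite{RCRY25,ZCG25,DHW26a}, as well as samplers that adapt to the dependence structure of the data \cite{DHW26b,CW26}. Dmitriev, Huang and Wei \cite[Theorem 1]{DHW26a} bound the KL divergence to $p(0)$ itself. Their bound contains a term of order $d\Delta\log(2/\Delta)$, where $\Delta$ is the largest step. If the score is available only above $\delta$, the last step forces $\Delta\ge\delta$. We know of no earlier guarantee on the TV distance to an arbitrary $p(0)$ that tends to zero with $\epsilon$ when $\delta\ge1/d$.

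Query lower bounds of order $\sqrt d$, up to logarithms, were proved by Xun and Price \cite{XP26} for Gaussian diffusion and by Chen and Wang \cite{CW26} for uniform discrete diffusion. Like them, we build an accurate score estimator that withholds information. Their bounds come from the search for a narrow window of informative noise levels. Ours is superpolynomial and comes from hiding a parity under a weak Gaussian field.

\paragraph*{Removing Known Noise}
Daras, Dimakis and Daskalakis \cite{DDD24} train Gaussian diffusion models below the noise level of their data by means of a consistency loss. Our linear program shares the idea of extending the score through the forward equation, but it runs at sampling time and at a single state. The inversion of coordinatewise noise is also the subject of population recovery \cite{MS13,PSW17,DOS20}. We borrow from that literature the combination of linear programming with three-lines estimates. Its task is to estimate individual probabilities from noisy samples, whereas ours is to sample from noisy scores. Stable extrapolation of analytic functions is studied in \cite{DT19}. Finally, our two algorithms are classical relatives of probabilistic error cancellation and zero-noise extrapolation \cite{TBG17}, which estimate noiseless expectation values of quantum circuits.

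\section{Preliminaries on Poisson Mixtures}\label{sec:prelim}
Let $\psi_j(\tau)=e^{-\tau}\tau^j/j!$. The \emph{Poisson transform} of a bounded real sequence $f=(f_j)_{j\ge0}$ is
$$\cP f(\tau)=\sum_{j\ge0}f_j\,\psi_j(\tau),\qquad\tau\ge0 .$$
Uniformization writes the probability of a state under a CTMC in this form, with $f_j$ the probability after $j$ ticks of the clock. We will use the identities $\psi_j'=\psi_{j-1}-\psi_j$ and $\tau\psi_{j-1}=j\psi_j$, where $\psi_{-1}=0$. The symbol $\lesssim$ hides absolute constants.

The first fact is that $\cP$ nearly commutes with multiplication by a function that varies only where the mixture is small.
\begin{proposition}\label{prop:mult}
Let $m:[0,\infty)\to\RR$ be absolutely continuous, let $v$ be finitely supported, and put $f_j=m(j)v_j$. For every $\tau\ge0$,
$$|\cP f(\tau)-m(\tau)\cP v(\tau)|\le\int_0^\infty|m'(\sigma)|\,\cP|v|(\sigma)\dd\sigma .$$
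\end{proposition}
\begin{proof}
The function $\psi_j$ increases on $[0,j]$ and decreases afterward. So $\psi_j(\tau)\le\psi_j(\sigma)$ for all $\sigma$ between $\tau$ and $j$, which gives $|m(j)-m(\tau)|\psi_j(\tau)\le\int|m'|\psi_j$. Multiply by $|v_j|$ and sum over $j$.
\end{proof}

Next, suppose that $f$ is bounded and $\cP f$ is at most $\sqrt\epsilon$ to the right of a point $a$. How large can it be to the left? Define
\begin{equation}\label{eq:E}
\cE(a,\epsilon)=\min_{0\le\theta<\pi/2}\ \epsilon^{\theta/\pi}\,e^{\pi a\tan\theta}.
\end{equation}
For $\epsilon<1$ we have $\sqrt\epsilon\le\cE\le1$. The exponent is convex in $\theta$, and its derivative at $0$ shows that $\cE<1$ exactly when $\epsilon<e^{-\pi^2a}$. In that case the choice $\theta=\frac\pi2-\pi\sqrt{a/\log(1/\epsilon)}$ gives
\begin{equation}\label{eq:Esimple}
\cE(a,\epsilon)\le\sqrt\epsilon\,\exp\big(2\sqrt{a\log(1/\epsilon)}\big).
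\end{equation}

\begin{proposition}[Extrapolation]\label{prop:extra}
Let $a\ge1$, $0<\epsilon<e^{-\pi^2a}$ and $L=\frac12\log(1/\epsilon)$. Suppose that $f$ is finitely supported, $|f_j|\le A$ for all $j$, and $|\cP f|\le\sqrt\epsilon A$ on $[a,L^2]$. Then $|\cP f|\lesssim L^2\,\cE(a,\epsilon)\,A$ on $[0,a]$.
\end{proposition}

The constant $\pi^2$ cannot be lowered. The sequence $(-1)^j$ has transform $e^{-2\tau}$, and an exponentially small correction brings this down to almost $e^{-\pi^2a/2}$ on $[a,\infty)$. We need this statement for binomial mixtures and for shifts of the sequence.
\begin{proposition}[A hidden alternating sequence]\label{prop:hidden}
For each $0<\beta<\pi^2/2$ there are $\eta\in(0,\frac12)$ and $c_0,R>0$ with the following property. For all large $a$ there is a real sequence $f$ such that $|f_j-(-1)^j|\le e^{-c_0a}$ for all $j\ge0$, and
$$|\EE f_{j+D}|\le\exp\big(-\beta a+R(j+nq^2)\big)$$
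whenever $j\ge0$ and $D\sim\Bin(n,q)$ with $nq\ge(1-\eta)a$.
\end{proposition}
Both propositions are proved by complex analysis, in Appendices \ref{app:extra} and \ref{app:hidden}.

\section{Framework of the Discrete Diffusion Model}\label{sec:frame}
\subsection{General Procedure}\label{sec:proc}
\paragraph*{The forward and reversed chains}
The forward process $(X_t)$ starts from $p(0)$ and flips each of its $d$ bits at rate one. Let $Q$ be its generator and $\gamma$ the uniform distribution. We write $x+e_i$ for $x$ with bit $i$ flipped, and $|x|$ for the number of ones in $x$. The score is the vector $c_x(t)\in\RR^d$ with entries
$$c_x(t)_i=p_{x+e_i}(t)/p_x(t).$$
We index reversed processes by the noise level $t$, which decreases along a run. The true reversed process flips bit $i$ at rate $c_x(t)_i$. The learned one starts from $\gamma$ at level $T$ and uses an estimator $s_x(t)_i$ instead. The score entropy error is built from
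$$\ell(c,s)=\sum_{i}\Big(s_i-c_i+c_i\log\frac{c_i}{s_i}\Big).$$

\paragraph*{Known guarantees}
We use four facts from \cite{CY24}. For the second, see also \cite{BSD24}.
\begin{enumerate}
\item[(F1)] $\tanh t\le c_x(t)_i\le\coth t$.
\item[(F2)] The KL divergence of the true reversed path law on $[\delta,T]$ with respect to the learned one equals $\KL(p(T)\|\gamma)+\int_\delta^T\EE\,\ell(c_{X_t}(t),s_{X_t}(t))\dd t$.
\item[(F3)] $\KL(p(T)\|\gamma)\le de^{-T}$.
\item[(F4)] If $s\le\coth t$, uniformization simulates the learned process exactly from level $t_2$ down to level $t_1$, with $O(d\int_{t_1}^{t_2}\coth t\dd t)$ score evaluations in expectation.
\end{enumerate}
Differentiating the relative entropy along the forward equation also gives
\begin{equation}\label{eq:debruijn}
\int_t^\infty\EE\,\ell(c_{X_r}(r),\mathbf 1)\dd r=\KL(p(t)\|\gamma).
\end{equation}

\subsection{Uniformizing the Forward Process}\label{sec:forward}
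The kernel $K=I+Q/d$ flips one uniformly chosen bit. In the rescaled time $\tau=dt$,
\begin{equation}\label{eq:unif}
p(\tau/d)=\sum_{j\ge0}\psi_j(\tau)\,p(0)K^j .
\end{equation}
From now on $a=d\delta$ denotes the expected number of flips by level $\delta$. Each of our algorithms is based on one consequence of \eqref{eq:unif}.

\paragraph*{A parity identity}
The data distribution can be read off from the process between levels $\delta$ and $2\delta$.
\begin{proposition}\label{prop:parity}
For every $x$, \ $\EE\big[(-1)^{|X_\delta|+|X_{2\delta}|}\,\mathbf 1\{X_{2\delta}=x\}\big]=e^{-2a}p_x(0)$.
\end{proposition}
\begin{proof}
The sign is the parity of the number of flips in $[\delta,2\delta]$. As a vector indexed by $x$, the left side is therefore
$$p(\delta)\sum_j(-1)^j\psi_j(a)K^j=p(0)\,e^{a(K-I)}e^{-a(K+I)}=e^{-2a}p(0).\qedhere$$
\end{proof}

\paragraph*{Local profiles}
Fix an integer $J$. A \emph{profile} $w$ consists of nonnegative numbers $w_0$ and $w_{i,j}$, for $1\le i\le d$ and $0\le j<J$. We associate with it
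$$w_{j+1}=\sum_iw_{i,j},\qquad\|w\|=\sum_{j\le J}w_j,\qquad u=\sum_{j\le J}w_j\psi_j,\qquad u_i=\sum_{j<J}w_{i,j}\psi_j .$$
The identities for $\psi_j$ show that every profile satisfies
\begin{equation}\label{eq:profile}
u'=\sum_iu_i-u,\qquad\sum_iu_i(\tau)\le\frac J\tau\,u(\tau).
\end{equation}
The \emph{true profile} $w^x$ at a state $x$ has $w_0=p_x(0)$ and $w_{i,j}=(p(0)K^j)_{x+e_i}/d$. Then $w_j=(p(0)K^j)_x$. By \eqref{eq:unif}, and up to the truncation at $J$, the function $u$ is the probability of $x$ and $u_i/u$ is the reversed rate of bit $i$ in rescaled time. A single profile thus describes the score at $x$ both above and below level $\delta$.

\section{Main Results}\label{sec:main}
\subsection{Assumptions}
Throughout, $0<\epsilon<1/e$, $1/d\le\delta\le1$ and $T=\log(d/\epsilon)$. If the score is also known below $1/d$, our algorithms can be run with $\delta=1/d$.
\begin{assumption}\label{as}
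The estimator $s$ is defined for $t\in[\delta,T]$ and satisfies
$$\int_\delta^T\EE\,\ell(c_{X_t}(t),s_{X_t}(t))\dd t\le\epsilon .$$
\end{assumption}
This is the accuracy assumption of \cite{CY24}, with an integral in place of a time average. It involves the data only through $p(\delta)$. It therefore also covers a model trained on samples whose bits were already corrupted to level $\delta$.

Clipping $s$ to $[\tanh t,\coth t]$ does not increase the error, by (F1), so we assume this has been done. We also set $s\equiv\mathbf 1$ for $t>T$. By (F3) and \eqref{eq:debruijn}, the integral over $[\delta,\infty)$ is then at most $2\epsilon$. By (F2), (F3) and Pinsker's inequality,
\begin{equation}\label{eq:path}
\TV(\text{true path law on }[\delta,T],\ \text{learned path law on }[\delta,T])\le\sqrt\epsilon .
\end{equation}

A \emph{sampler} is a randomized algorithm that knows $d,\delta,\epsilon$, evaluates the vector $s_x(t)$ at adaptively chosen pairs $(x,t)$, and outputs a point of the hypercube. Real arithmetic is exact. The \emph{error} of a sampler is the TV distance from its output law to $p(0)$, and its \emph{cost} is its expected number of evaluations. Both are taken in the worst case over all pairs $(p(0),s)$ satisfying Assumption \ref{as}.

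\subsection{Algorithms}
Algorithm \ref{alg:parity} turns Proposition \ref{prop:parity} into a rejection sampler. All its simulations use (F4).

\begin{algorithm}[ht]
\caption{Parity rejection}\label{alg:parity}
\begin{algorithmic}
\REPEAT
\STATE Run the learned process from level $T$ to level $2\delta$, and let $x$ be its state.
\STATE Continue from $x$ to level $\delta$ independently $n=\lceil1/\epsilon\rceil$ times, obtaining $y_1,\dots,y_n$.
\STATE Accept $x$ with probability $\max(\hat m,0)$, where $\hat m=\frac1n\sum_k(-1)^{|x|+|y_k|}$.
\UNTIL{$x$ is accepted}
\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:lp} instead continues the reversed process below $\delta$. At each tick it fits a profile to the learned scores of the current state, and it takes the flip rates from that profile. Its parameters are
$$L=\tfrac12\log(1/\epsilon),\qquad J=\lceil8L^2\rceil,\qquad h=1/(16J^3).$$
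It uses the grid $\cT=[a,L^2]\cap h(\upsilon+\mathbb Z)$, where $\upsilon$ is uniform on $[0,1]$ and is drawn once. The misfit of a profile at $x$ is
$$\Phi_x(w)=\sum_{\sigma\in\cT}\sum_{i=1}^d\Big|u_i(\sigma)-\frac{s_x(\sigma/d)_i}{d}\,u(\sigma)\Big|+\sqrt\epsilon\,\|w\| .$$
Minimizing $\Phi_x$ subject to $u(\tau)=1$ is a feasible linear program of size $d\cdot\mathrm{poly}(L)$. Setting it up takes at most $|\cT|$ score evaluations. Ties are broken lexicographically. By \eqref{eq:profile}, the flip probabilities in Algorithm \ref{alg:lp} sum to at most one.

\begin{algorithm}[ht]
\caption{Uniformization with extrapolated rates}\label{alg:lp}
\begin{algorithmic}
\STATE Run the learned process from level $T$ to level $\delta$, and let $x$ be its state.
\STATE Draw the grid $\cT$, and a Poisson point process on $[\sqrt\epsilon,a]$ with intensity $J/\tau$.
\FOR{each point $\tau$ of this process, in decreasing order}
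\STATE Find a profile that minimizes $\Phi_x$ subject to $u(\tau)=1$.
\STATE Replace $x$ by $x+e_i$ with probability $\tau u_i(\tau)/J$, for $1\le i\le d$. Otherwise keep $x$.
\ENDFOR
\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Algorithms}
\paragraph*{The optimal error}
The first theorem determines the best error up to an absolute constant.
\begin{theorem}\label{thm:stat}
Every sampler has error at least $\frac12\min(1,e^{2d\delta}\sqrt\epsilon)$, whatever its cost. If $e^{2d\delta}\sqrt\epsilon\le1/6$, then Algorithm \ref{alg:parity} has error at most $3e^{2d\delta}\sqrt\epsilon$ and cost $O\big(e^{2d\delta}d(\log d+1/\epsilon)\big)$.
\end{theorem}
The proof is in Appendix \ref{app:stat}.

\paragraph*{Results at polylogarithmic extra cost}
Algorithm \ref{alg:parity} gives up the logarithmic dependence on $1/\epsilon$, which is the main advantage of uniformization. Algorithm \ref{alg:lp} keeps this dependence polylogarithmic.
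\begin{theorem}\label{thm:fast}
If $\epsilon<e^{-\pi^2d\delta}$, then Algorithm \ref{alg:lp} has
$$\text{error}\ \lesssim\ \cE(d\delta,\epsilon)\,\log^{17}(1/\epsilon),\qquad\text{cost}\ \lesssim\ d\log(d/\epsilon)+\log^{11}(1/\epsilon).$$
\end{theorem}
\begin{remark}
The error bound depends on $d$ only through $d\delta$. By \eqref{eq:Esimple}, it is $\epsilon^{1/2-o(1)}$ when $d\delta=o(\log(1/\epsilon))$. We have not tried to optimize the powers of the logarithms.
\end{remark}
The proof is in Appendix \ref{app:fast}. One difficulty is that the score gives only ratios. If $p_x(t)$ is tiny on some range of levels, the estimator may be very wrong there, and then the relative size of $p_x$ on the two sides of that range is lost. Proposition \ref{prop:mult} shows that this ambiguity does not harm the extrapolation.

\paragraph*{Optimality of the constant $\pi^2$}
Algorithm \ref{alg:lp} extrapolates at one state at a time. A general sampler can combine evaluations at many states, as Algorithm \ref{alg:parity} does. The next theorem shows that this does not move the threshold unless exponentially many evaluations are used.
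\begin{theorem}\label{thm:lower}
For every $0<\alpha<\pi^2$ there are $c,C>0$ such that the following holds. If $C\log d\le d\delta\le d/C$ and $\epsilon=e^{-\alpha d\delta}$, then every sampler with error at most $1/5$ has cost at least $e^{cd\delta}$.
\end{theorem}
The proof is in Appendix \ref{app:lower}. The hard distribution is a sparse product measure, perturbed by a randomly signed parity and by a weak Gaussian field. Sparsity makes almost every reversed flip delete a one, so the reversed chain shifts the Hamming weight in one direction. Proposition \ref{prop:hidden} then shows that, on any small set of queries, a tiny change of the Gaussian field imitates the parity.

The three theorems combine into the following phase diagram.
\begin{corollary}
Let $d\to\infty$ with $\log d\ll d\delta\ll d$, and let $\epsilon=e^{-\alpha d\delta}$ for a fixed $\alpha>0$.
\begin{enumerate}
\item If $\alpha\le4$, every sampler has error at least $1/2$.
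\item If $4<\alpha<\pi^2$, error $\epsilon^{\Omega(1)}$ is attainable at cost $\epsilon^{-O(1)}$, and error $1/5$ requires cost $\epsilon^{-\Omega(1)}$. The latter is superpolynomial in $d$.
\item If $\alpha>\pi^2$, error $\epsilon^{\Omega(1)}$ is attainable at cost $O(d\log(d/\epsilon))+\mathrm{polylog}(1/\epsilon)$. This is polynomial in $d$.
\end{enumerate}
\end{corollary}

\paragraph*{Comparison with stopping at level $\delta$}
If $p(0)$ is a point mass, then $\TV(p(0),p(\delta))$ tends to one as $d\delta\to\infty$. A sampler that targets $p(\delta)$ therefore has error $1-o(1)$ throughout the range of the corollary, even with exact scores. To reach error $\sqrt\epsilon$, it needs the score down to $\delta\asymp\sqrt\epsilon/d$. Algorithm \ref{alg:parity} reaches the same order of error from $\delta=1/d$, and Algorithm \ref{alg:lp} does so up to a factor $\epsilon^{-o(1)}$.

\section{Conclusion}
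An $\epsilon$-accurate score above level $\delta$ determines the data when $d\delta$ is below $\frac14\log(1/\epsilon)$. It yields a cheap sampler when $d\delta$ is below $\frac1{\pi^2}\log(1/\epsilon)$. Both constants are sharp. We close with two questions.

\paragraph*{The error of cheap samplers}
Theorem \ref{thm:lower} matches the point at which $\cE$ becomes trivial. It does not show that $\cE$ is the best error a cheap sampler can achieve when $\alpha>\pi^2$. The exact exponent of the cost for $4<\alpha<\pi^2$ is also open.

\paragraph*{Other forward processes}
Every finite CTMC has a representation like \eqref{eq:unif}, but our lower bounds use the parity function and the product structure of the hypercube. It would be interesting to find the two thresholds for uniform noise on larger alphabets.

\appendix
\section{Omitted Proofs}\label{app}
In the first two proofs we use the map $\zeta=1/z$. It sends the imaginary axis to $\Re\zeta=0$ and the circle $|z-1|=1$ to $\Re\zeta=\frac12$. We also use the formula
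\begin{equation}\label{eq:cot}
\Re\cot\pi(x+iy)=\frac{\sin2\pi x}{\cosh2\pi y-\cos2\pi x}.
\end{equation}
It shows that $\Re\cot(\pi/z)=0$ on both curves, away from $z=0$.

\subsection{Proof of Proposition \ref{prop:extra}}\label{app:extra}
\paragraph*{Damping}
Let $\rho=L/(L+1)$, $g_j=\rho^jf_j$ and $b=a/\rho$. Then $\cP g(\tau/\rho)=e^{-\tau/L}\cP f(\tau)$. Since $e^{-L}=\sqrt\epsilon$, splitting the integral at $L^2/\rho$ gives
$$\sum_j|g_j|\le A_1,\qquad\int_b^\infty|\cP g|\le\sqrt\epsilon A_1,\qquad\text{where }A_1=2(L+1)A .$$
Let $\theta>0$ attain the minimum in \eqref{eq:E}. Since $\cE\le1$, we have $\pi a\tan\theta\le L$. Hence
$$\kappa:=\epsilon^{\theta/\pi}e^{\pi b\tan\theta}\le e\,\cE .$$
If $\kappa>1/2$, the claim follows from $|\cP f|\le A$. So assume $\kappa\le1/2$.

\paragraph*{Three lines}
Define
$$\phi(z)=\sum_j\frac{g_j}{(1-z)^{j+1}},\qquad\phi_1(z)=\int_0^be^{z\tau}\cP g(\tau)\dd\tau,\qquad\phi_2=\phi-\phi_1 .$$
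The function $\phi$ is rational and satisfies $|\phi|\le A_1$ on $|z-1|\ge1$. The function $\phi_1$ is entire. For $\Re z\le0$ we have $\phi(z)=\int_0^\infty e^{z\tau}\cP g(\tau)\dd\tau$, so $|\phi_2|\le\sqrt\epsilon A_1$ on the imaginary axis. Let $M$ be the larger of $A_1$ and $\max_{|z-1|=1}|\phi_2|$.

On the strip $0\le\Re\zeta\le\frac12$, consider
$$\Psi(\zeta)=\phi_2(1/\zeta)\,e^{-\pi b\cot\pi\zeta}.$$
It is holomorphic inside the strip and continuous except at the boundary point $\zeta=0$. It is also bounded, because $|\phi_2(1/\zeta)|\le A_1(1+b)e^{b\Re(1/\zeta)}$ and $\pi\cot\pi\zeta-1/\zeta$ is bounded on the strip. By \eqref{eq:cot}, we have $|\Psi|\le\sqrt\epsilon M$ on the left edge and $|\Psi|\le M$ on the right edge. One exceptional boundary point does not affect the three-lines theorem for bounded functions. Therefore $|\Psi|\le\epsilon^{\theta/\pi}M$ on the line $\Re\zeta=\frac12-\frac\theta\pi$.

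On this line \eqref{eq:cot} gives $\Re\cot\pi\zeta\le\tan\theta$. The line corresponds to a circle $\Gamma$ through $0$, with center and radius $r=\pi/(\pi-2\theta)$. This circle encloses the disk $|z-1|<1$. We have shown that $|\phi_2|\le\kappa M$ on $\Gamma$.

\paragraph*{Conclusion}
On $\Gamma$ we have $|\phi_1|\le A_1+M/2$. The maximum principle extends this bound to $|z-1|=1$. Hence $M\le2A_1+M/2$, that is, $M\le4A_1$. Computing the residue at $z=1$ and using that $\phi_1$ is entire, we get
$$\cP g(\tau)=-\frac1{2\pi i}\oint_\Gamma e^{-z\tau}\phi(z)\dd z=-\frac1{2\pi i}\oint_\Gamma e^{-z\tau}\phi_2(z)\dd z .$$
Since $\Re z\ge0$ on $\Gamma$, it follows that $|\cP g(\tau)|\le4r\kappa A_1$ for all $\tau\ge0$. Finally, $r\le\frac\pi2(1+\tan\theta)\lesssim L$, and $|\cP f(\tau)|\le e\,|\cP g(\tau/\rho)|$ for $\tau\le a\le L$. \qed

\subsection{Proof of Proposition \ref{prop:hidden}}\label{app:hidden}
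Choose $\beta'\in(\beta,\pi^2/2)$, and then $\eta>0$ with $(1-2\eta)\beta'>\beta$. Put $b=(1-2\eta)a$ and
$$V(z)=\pi\cot\frac\pi z-\beta'\Big(1-\frac2z\Big)+\eta(z-2).$$
Then $V(2)=0$ and $V'(2)=\pi^2/4-\beta'/2+\eta>0$. This is where the restriction on $\beta$ is used.

\paragraph*{An inner contour}
On $|z-1|=1$ we have $\Re V=\eta(\Re z-2)\le0$. Choose $\eta_1\in(0,1)$ so small that $\Re V'>0$ on the cap $\{|z-1|\le1,\ \Re z\ge2-\eta_1\}$. Moving left from the circle across the cap strictly decreases $\Re V$. So $\Re V<0$ on the closed chord that bounds the cap. Let $\Gamma_0$ be the boundary of the disk with the cap removed. Then $\Re V$ is bounded above by a negative constant on $\Gamma_0\setminus\{0\}$.

\paragraph*{An outer contour}
Let $\Gamma_1$ be the boundary of the half-disk $\{\Re z\ge0,\ |z|\le R_1\}$. On the imaginary axis, $\Re V=-\beta'-2\eta$. As $z\to\infty$, we have $V(z)=(1+\eta)z-\beta'-2\eta+O(1/|z|)$. So for a large constant $R_1\ge4$,
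\begin{equation}\label{eq:outer}
\Re V(z)\le(1+\eta)\Re z-\beta'\qquad\text{on }\Gamma_1\setminus\{0\}.
\end{equation}

\paragraph*{The sequence}
The function $e^{bV}$ is holomorphic between the two contours. It stays bounded there as $z$ approaches their common point $0$, because $0\le\Re(1/z)\le\frac12$ in that part of the region. The residue theorem therefore gives
$$f_j:=\frac1{2\pi i}\oint_{\Gamma_1}\frac{e^{bV(z)}(1-z)^j}{z-2}\dd z=(-1)^j+\frac1{2\pi i}\oint_{\Gamma_0}\frac{e^{bV(z)}(1-z)^j}{z-2}\dd z .$$
These numbers are real by conjugation symmetry. Since $|1-z|\le1$ on $\Gamma_0$, the last term is at most $e^{-c_0a}$ in absolute value, for some $c_0>0$ and all large $a$.

For the second claim, note that $\EE(1-z)^D=(1-qz)^n$. On $\Gamma_1$ its modulus is at most $\exp(-nq\Re z+nq^2R_1^2/2)$. Since $nq\ge(1-\eta)a\ge(1+\eta)b$, inequality \eqref{eq:outer} yields
$$|\EE f_{j+D}|\lesssim(1+R_1)^j\exp\big(-\beta'b+nq^2R_1^2/2\big).$$
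As $(1-2\eta)\beta'>\beta$, the claim holds with $R=R_1^2$ for large $a$. \qed

\subsection{Proof of Theorem \ref{thm:stat}}\label{app:stat}
\paragraph*{Proof of the lower bound}
Let $\lambda=\min(1,e^{2a}\sqrt\epsilon)$ and $p^\pm_x(0)=2^{-d}(1\pm\lambda(-1)^{|x|})$. Then
$$\KL(p^\pm(\delta)\|\gamma)\le\chi^2(p^\pm(\delta)\|\gamma)=\lambda^2e^{-4a}\le\epsilon .$$
By \eqref{eq:debruijn}, the estimator $s\equiv\mathbf 1$ satisfies Assumption \ref{as} for both distributions. They are at TV distance $\lambda$, so the output law is at distance at least $\lambda/2$ from one of them.

\paragraph*{Proof of the upper bound}
The hypothesis implies $2\delta\le T$. Let $\hat p$ be the law of the proposal $x$, and let $\nu_x=\hat p_x\,\EE[\max(\hat m,0)\mid x]$ be the probability that one round outputs $x$. Taking the positive part cannot increase the distance to a nonnegative number, so
$$\|\nu-e^{-2a}p(0)\|_1\le\sum_x\big|\hat p_x\EE[\hat m\mid x]-e^{-2a}p_x(0)\big|+n^{-1/2}\le3\sqrt\epsilon .$$
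The last step uses Proposition \ref{prop:parity} and \eqref{eq:path}. Normalizing $\nu$ gives TV error at most $3e^{2a}\sqrt\epsilon$. Each round accepts with probability at least $e^{-2a}/2$. By (F4), each round uses $O(d\log(d/\epsilon)+d/\epsilon)$ evaluations in expectation. \qed

\subsection{Proof of Theorem \ref{thm:fast}}\label{app:fast}
Write $\cE=\cE(a,\epsilon)$. The hypothesis gives $1\le a\le L/4$.

\paragraph*{Proof of the cost bound}
The first stage costs $O(d\log(d/\epsilon))$ by (F4). The second stage has $J\log(a/\sqrt\epsilon)\lesssim L^3$ ticks in expectation, and each uses at most $|\cT|\lesssim L^8$ evaluations.

\paragraph*{Proof of the error bound}
We first show that two profiles with small misfit have nearly the same rates below $a$. We then show that the true profile has small misfit.

\begin{lemma}\label{lem:stable}
Fix $x$, the grid $\cT$, and $\tau\in(0,a]$. Let $w,\tilde w$ be profiles with $u(\tau)=\tilde u(\tau)>0$, and put $\Omega=\Phi_x(w)+\Phi_x(\tilde w)$. Then
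$$\sum_i|u_i(\tau)-\tilde u_i(\tau)|\lesssim\frac{L^8}\tau\cdot\frac{\cE}{\sqrt\epsilon}\cdot\Omega .$$
\end{lemma}
\begin{proof}
Put $U=u+\tilde u$, $W_i=u_i\tilde u-\tilde u_iu$, and $\Delta=\max_{[a,L^2]}\sum_i|W_i|/U$.

\emph{Step 1: $\Delta\lesssim\Omega$.} For any number $r$ we have $W_i=\tilde u(u_i-ru)-u(\tilde u_i-r\tilde u)$. Hence $\sum_i|W_i|/U\le\Omega$ on $\cT$. Let $I\subset[a,L^2]$ be an interval of length $1/J$. By \eqref{eq:profile}, $|(\log U)'|\le J$ on $I$, so $e^{2\sigma}U(\sigma)$ varies on $I$ by a factor of at most $e^2$.

For signs $\varsigma_i$, the function $P(\sigma)=e^{2\sigma}\sum_i\varsigma_iW_i(\sigma)$ is a polynomial of degree at most $2J$. Markov's inequality for polynomials gives $\max_I|P'|\le8J^3\max_I|P|$. Every point of $I$ is within $h=1/(16J^3)$ of $\cT\cap I$, so $\max_I|P|\le2\max_{\cT\cap I}|P|$. Since $I$ and the signs are arbitrary, $\Delta\le2e^2\Omega$.

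\emph{Step 2: a common multiplier.} Define $m=\tilde u/U$ on $[a,L^2]$, and extend it continuously by constants on both sides. On $[a,L^2]$, using \eqref{eq:profile} for the derivative,
$$mu-(1-m)\tilde u=0,\qquad mu_i-(1-m)\tilde u_i=\frac{W_i}U,\qquad m'=-\frac{\sum_iW_i}{U^2}.$$
In particular, $|m'|U\le\Delta$. Let $(v_j,\tilde v_j)$ be either $(w_j,\tilde w_j)$ or $(\sum_i\varsigma_iw_{i,j},\sum_i\varsigma_i\tilde w_{i,j})$, extended by zero. Put
$$H=m\,\cP v-(1-m)\,\cP\tilde v,\qquad f_j=m(j)v_j-(1-m(j))\tilde v_j .$$
In both cases, $|H|\le\Delta$ and $\cP|v|+\cP|\tilde v|\le JU$ on $[a,L^2]$. Proposition \ref{prop:mult} then gives $|\cP f-H|\le L^2J\Delta$ on all of $[0,\infty)$. So $|\cP f|\lesssim L^4\Omega$ on $[a,L^2]$. We also have $|f_j|\le\|w\|+\|\tilde w\|\le\Omega/\sqrt\epsilon$. Proposition \ref{prop:extra} with $A\asymp L^4\Omega/\sqrt\epsilon$, together with $\cE\ge\sqrt\epsilon$, now gives
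$$|H(\tau)|\lesssim\Xi:=L^6\,\cE\,\Omega/\sqrt\epsilon .$$

\emph{Step 3: removing the multiplier.} Evaluate all functions at $\tau$, where $u=\tilde u$. The two cases of Step 2 give
$$|2m-1|\,u\lesssim\Xi,\qquad\sum_i|mu_i-(1-m)\tilde u_i|\lesssim\Xi .$$
Now write $u_i-\tilde u_i=2\big(mu_i-(1-m)\tilde u_i\big)-(2m-1)(u_i+\tilde u_i)$. Since $\sum_i(u_i+\tilde u_i)\le2Ju/\tau$, the sum in the lemma is $\lesssim(J/\tau)\,\Xi$.
\end{proof}

For the rest of this subsection, $u$ and $u_i$ belong to the true profile $w^x$. We suppress $x$ and write
$$\bar u(\tau)=p_x(\tau/d),\qquad\bar u_i(\tau)=\frac{p_{x+e_i}(\tau/d)}d,\qquad r_i=\frac{\bar u_i}{\bar u},\qquad\hat r_i(\tau)=\frac{s_x(\tau/d)_i}d .$$
Let $N\sim\mathrm{Poisson}(\tau)$ be the number of forward flips by level $\tau/d$. By \eqref{eq:unif}, $u\le\bar u$ and $u_i\le\bar u_i$. Moreover, for $\tau\le L^2$,
\begin{equation}\label{eq:tail}
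\sum_x(\bar u-u)\le\sum_{x,i}(\bar u_i-u_i)=\PP(N\ge J)\le(eL^2/J)^J\le\epsilon .
\end{equation}

\begin{lemma}\label{lem:misfit}
$\EE_\upsilon\sum_x\Phi_x(w^x)\lesssim L^8\sqrt\epsilon$.
\end{lemma}
\begin{proof}
Fix $\tau\in[a,L^2]$. We have
$$|u_i-\hat r_iu|\le(\bar u_i-u_i)+r_i(\bar u-u)+\bar u\,|r_i-\hat r_i| ,$$
and we sum each term over $x$ and $i$. The first sum is at most $\epsilon$ by \eqref{eq:tail}. For the second, the identity $\tau\psi_{j-1}=j\psi_j$ gives $\sum_ir_i=\EE[N\mid X_{\tau/d}=x]/\tau$. So the second sum is
$$\tau^{-1}\,\EE\big[\EE[N\mid X_{\tau/d}]\,\mathbf 1\{N>J\}\big]\le\sqrt{2\epsilon},$$
by Cauchy--Schwarz and \eqref{eq:tail}. For the third, we use
$$|r_i-\hat r_i|\le2\sqrt{r_i}\,\big|\sqrt{r_i}-\sqrt{\hat r_i}\big|+\big(\sqrt{r_i}-\sqrt{\hat r_i}\big)^2,\qquad\sum_i\big(\sqrt{r_i}-\sqrt{\hat r_i}\big)^2\le\ell(r,\hat r).$$
Here $\sum_{x,i}\bar ur_i=1$ and $\int_a^\infty\sum_x\bar u\,\ell(r,\hat r)\dd\tau\le2\epsilon$. By Cauchy--Schwarz, the third sum has integral at most $2L\sqrt{2\epsilon}+2\epsilon$ over $[a,L^2]$.

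Altogether, $\int_a^{L^2}\sum_{x,i}|u_i-\hat r_iu|\dd\tau\lesssim L^2\sqrt\epsilon$. Averaging over $\upsilon$ turns the sum over $\cT$ into $h^{-1}\lesssim L^6$ times this integral. Finally, $\sum_x\|w^x\|=J+1$.
\end{proof}

Fix $\upsilon$. Let $\tilde w$ be the profile chosen by the algorithm at $(x,\tau)$, and put $\tilde r_i=\tilde u_i(\tau)$. The second stage is an exact simulation of the chain with rates $\tilde r_i$, and $\sum_i\tilde r_i\le J/\tau$.

If $w^x\ne0$, then optimality and homogeneity give $\Phi_x(u(\tau)\tilde w)\le\Phi_x(w^x)$. Lemma \ref{lem:stable}, applied to $w^x$ and $u(\tau)\tilde w$, yields
$$\sum_i|u_i-\tilde r_iu|\lesssim\frac{L^8\,\cE}{\tau\sqrt\epsilon}\,\Phi_x(w^x).$$
This is trivial if $w^x=0$. Next, $\bar u|r_i-\tilde r_i|\le(\bar u_i-u_i)+|u_i-\tilde r_iu|+\tilde r_i(\bar u-u)$. So \eqref{eq:tail} and Lemma \ref{lem:misfit} give
\begin{equation}\label{eq:rates}
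\EE_\upsilon\int_{\sqrt\epsilon}^a\sum_x\bar u\sum_i|r_i-\tilde r_i|\dd\tau\lesssim\int_{\sqrt\epsilon}^a\frac{L^{16}\cE}\tau\dd\tau\lesssim L^{17}\cE .
\end{equation}
Couple the algorithm with the true reversed process. By \eqref{eq:path}, the two can be made to agree at level $\delta$ except with probability $\sqrt\epsilon$. While they agree, let both flip bit $i$ at rate $\min(r_i,\tilde r_i)$. They then separate at rate $\sum_i|r_i-\tilde r_i|$, so \eqref{eq:rates} bounds the probability of a separation. Finally, the true process has a flip below level $\sqrt\epsilon/d$ with probability at most $\sqrt\epsilon$. Since $\sqrt\epsilon\le\cE$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We will find $c=c(\alpha)>0$ such that the conclusion holds eventually along every sequence with $\delta\to0$ and $a/\log d\to\infty$. This suffices: if no $C$ worked for this $c$, counterexamples with $C\to\infty$ would form such a sequence. A quantity is \emph{negligible} if, for every fixed $C'$, it is eventually at most $e^{-C'a}$, uniformly in the states and times involved.

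Fix $\alpha/2<\beta_1<\beta<\pi^2/2$, and take $\eta,c_0,R$ and $f$ from Proposition \ref{prop:hidden}. Put
$$\kappa=\eta/4,\qquad\rho=\sqrt\delta,\qquad t_1=10\delta/\kappa,\qquad\nu=e^{-\beta_1a}.$$
Eventually $t_1\le T\le d$.

\paragraph*{The base measure}
Let $\mu=\mathrm{Bernoulli}(\rho)^{\otimes d}$. At level $t$ it becomes $\mu_t=\mathrm{Bernoulli}(\rho_t)^{\otimes d}$, where $\rho_t=\rho+(1-2\rho)\varphi_t$ and $\varphi_t=(1-e^{-2t})/2$. For the forward process started from $\mu$, write
$$\mathcal R_tF(x)=\EE_\mu[F(X_0)\mid X_t=x].$$
If $p(0)\propto\mu F$, then $p(t)\propto\mu_t\mathcal R_tF$, with the same normalizing constant. Under $\mu$, the bits of $X_0$ are independent given $X_t=x$. A one of $x$ was a zero with probability $q_t$, and a zero was a one with probability $q_t'$. Uniformly for $t\in[\delta,t_1]$,
\begin{equation}\label{eq:q}
q_t=\frac{(1-\rho)\varphi_t}{\rho_t}=(1+o(1))\frac t\rho=o(1),\qquad q_t'=\frac{\rho\varphi_t}{1-\rho_t}=(1+o(1))\rho t .
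\end{equation}
Call $x$ \emph{typical} if $\big||x|-\rho d\big|\le\kappa\rho d$. Since $\rho d/a\to\infty$, a Chernoff bound shows that the atypical states have negligible $\mu_t$-mass for $t\le t_1$.

\paragraph*{The data distribution}
Let $B\subset\{1,\dots,d\}$ contain each coordinate independently with probability $\kappa$. Write $x_B$ for the restriction of $x$ to $B$, and $n_B(x)$ for the number of ones outside $B$. Take uniform signs $\varsigma(b)$, $b\in\{0,1\}^B$, and standard Gaussians $\xi(B',b,n)$, all independent. Define a signal and a masking field by
$$S(x)=\tfrac12\,\varsigma(x_B)\,(-1)^{n_B(x)},\qquad G(x)=\frac1d\sum_{B'}\sqrt{\PP(B=B')}\ \xi\big(B',x_{B'},n_{B'}(x)\big).$$
The sum runs over all subsets $B'$, and $G$ is independent of $(B,\varsigma)$. Each $G(x)$ has variance $d^{-2}$. So the event $\mathcal G=\{\max_x|G(x)|\le d^{-1/4}\}$ has probability $1-o(1)$.

Put $F=1+S+G$. On $\mathcal G$ we have $\frac14\le F\le2$, and we define $p(0)\propto\mu F$. Since $\EE(\sum_x\mu_xS(x))^2\le(1-2\kappa\rho(1-\rho))^d\to0$, the $\mu$-mass of $\{S>0\}$ tends to $1/2$ in probability. Hence
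\begin{equation}\label{eq:mass}
\text{the $p(0)$-mass of $\{S>0\}$ tends to $3/4$ in probability.}
\end{equation}

\paragraph*{The estimator}
Choose a finite grid in $[\delta,t_1]$ so fine that the nearest grid point $\bar t$ to any $t\in[\delta,t_1]$ satisfies $\|\mathcal R_t-\mathcal R_{\bar t}\|_{\infty\to\infty}\le\nu$. Call $(x,t)$ \emph{active} if $x$ is typical and $t\le t_1$. With further independent standard Gaussians $\xi'(x,\bar t)$, put
$$Y(x,t)=\begin{cases}\mathcal R_{\bar t}F(x)+\nu\,\xi'(x,\bar t)&\text{if $(x,t)$ is active},\\1&\text{otherwise.}\end{cases}$$
Let $\hat Y$ be $Y$ clipped to $[\frac14,2]$. Whether or not $\mathcal G$ occurs, define
$$s_x(t)_i=\frac{\mu_t(x+e_i)}{\mu_t(x)}\cdot\frac{\hat Y(x+e_i,t)}{\hat Y(x,t)} .$$
A further clipping to $[\tanh t,\coth t]$ would not affect the argument.

\begin{lemma}\label{lem:accurate}
With probability $1-o(1)$, the event $\mathcal G$ occurs and $(p(0),s)$ satisfies Assumption \ref{as}.
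\end{lemma}
\begin{proof}
On $\mathcal G$, the true score is given by the same formula as $s$, with $\mathcal R_tF\in[\frac14,2]$ in place of $\hat Y$. The loss $\ell$ is homogeneous of degree one. On compact subsets of $(0,\infty)$ it is at most a constant times the squared difference. Also $p(t)\le8\mu_t$, and the ratios of $\mu_t$ between neighbors are at most $1/\rho\le d$. Therefore, on $\mathcal G$,
$$\sum_xp_x(t)\,\ell(c_x(t),s_x(t))\lesssim d^2\,e(t),\qquad e(t):=\sum_x\mu_t(x)\big(Y(x,t)-\mathcal R_tF(x)\big)^2 .$$
For $t\le t_1$ we have $\EE[e(t)\mathbf 1_{\mathcal G}]\lesssim\nu^2$, since the atypical states have negligible mass.

For $t>t_1$, Jensen's inequality gives $e(t)\le\sum_x\mu_{t_1}(x)\,(\mathcal R_{t_1}(S+G)(x))^2$. Again the atypical states contribute negligibly on $\mathcal G$. For typical $x$, the independence of the signs and the Gaussians, together with \eqref{eq:q}, gives
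\begin{align*}
\EE\big(\mathcal R_{t_1}(S+G)(x)\big)^2&\le\EE_B\sum_b\PP_\mu\big((X_0)_B=b\mid X_{t_1}=x\big)^2\\
&\le\big(1-2\kappa q_{t_1}(1-q_{t_1})\big)^{|x|}\le e^{-10a}\le\nu^2 .
\end{align*}
The expected total error on $\mathcal G$ is thus $O(d^3\nu^2)=o(\epsilon)$. Markov's inequality finishes the proof.
\end{proof}

\paragraph*{The signal is invisible on a fixed list of queries}
Fix distinct active pairs $(x^r,t^r)$, $1\le r\le M$, with each $t^r$ on the grid. Given $(B,\varsigma)$, the vector $(Y(x^r,t^r)-1)_r$ is Gaussian. Its mean and covariance are
$$v=\frac12\sum_{b,n}\varsigma(b)(-1)^n\,\mathbf p_{B,b,n},\qquad\Sigma=\frac1{d^2}\,\EE_B\sum_{b,n}\mathbf p_{B,b,n}\mathbf p_{B,b,n}^\top+\nu^2I,$$
where
$$(\mathbf p_{B,b,n})_r=\PP_\mu\big((X_0)_B=b,\ n_B(X_0)=n\mid X_{t^r}=x^r\big).$$

\begin{lemma}\label{lem:mask}
There is $c_1=c_1(\alpha)>0$ such that eventually, for every such list with $M\le e^{c_1a}$,
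$$\PP_{B,\varsigma}\big(v^\top\Sigma^{-1}v>e^{-c_1a}\big)\le e^{-c_1a}.$$
\end{lemma}
\begin{proof}
Let $k=\lfloor(\beta-\beta_1)a/(4R)\rfloor$ and $n_r=n_B(x^r)$. Call $B$ \emph{good} if both of the following hold:
\begin{enumerate}
\item[(i)] $n_r\ge(1-2\kappa)|x^r|$ for every $r$;
\item[(ii)] any two states of the list at Hamming distance more than $k$ differ in more than $\kappa k/2$ coordinates of $B$.
\end{enumerate}
By Chernoff bounds, $B$ eventually fails to be good with probability at most $2M^2e^{-\kappa k/8}$.

Fix a good $B$. Say that $r$ is \emph{near} $b\in\{0,1\}^B$ if $x^r_B$ is within distance $\kappa k/4$ of $b$. By (ii), the values $n_r$ for $r$ near a given $b$ are within $k$ of one another. So we can choose an integer $m_b$ with $k\le m_b-n_r\le2k$ for all $r$ near $b$. If there is no such $r$, take $m_b=0$. Define
$$h_b(n)=\begin{cases}(-1)^{m_b}f_{m_b-n},&n\le m_b,\\(-1)^n,&n>m_b,\end{cases}\qquad g_b(n)=(-1)^n-h_b(n).$$
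Then $|g_b|\le e^{-c_0a}$ and $|h_b|\le2$. Write $v=v^g+v^h$, where the two terms are obtained by replacing $(-1)^n$ with $g_b(n)$ and $h_b(n)$ in the formula for $v$.

\emph{The field $G$ hides $v^g$.} For $y\in\RR^M$, averaging over the signs and applying Cauchy--Schwarz in $n$ gives
$$\EE_\varsigma\langle y,v^g\rangle^2\le\frac{d+1}4\,e^{-2c_0a}\sum_{b,n}\langle y,\mathbf p_{B,b,n}\rangle^2 .$$
Averaging over $B$, we get $\EE[v^g(v^g)^\top\mathbf 1_{\rm good}]\preceq d^3e^{-2c_0a}\,\Sigma$. Taking the trace against $\Sigma^{-1}$ yields
\begin{equation}\label{eq:vg}
\EE\big[(v^g)^\top\Sigma^{-1}v^g\,\mathbf 1_{\rm good}\big]\le Md^3e^{-2c_0a}.
\end{equation}

\emph{The noise $\nu\xi'$ hides $v^h$.} Fix $r$, put $t=t^r$, and condition the process started from $\mu$ on $X_t=x^r$. Let $P_r$ be the law of $(X_0)_B$. Independently of $(X_0)_B$, we have $n_B(X_0)=n_r-D+D'$. Here $D\sim\Bin(n_r,q_t)$ and $D'\sim\Bin(d-|B|-n_r,q'_t)$ are independent. Therefore
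$$\EE_\varsigma(v^h_r)^2=\frac14\sum_bP_r(b)^2\,\big(\EE\,h_b(n_r-D+D')\big)^2 .$$
If $r$ is not near $b$, then $P_r(b)\le\max(q_t,q_t')^{\kappa k/4}$, which is negligible by \eqref{eq:q}. Since $\sum_bP_r(b)=1$, these terms have a negligible sum.

Now let $r$ be near $b$. We have $dq'_t=o(a)$, so $\PP(D'\ge k)\le(edq_t'/k)^k$ is negligible. Given a value $D'<k$,
$$h_b(n_r-D+D')=(-1)^{m_b}f_{j+D},\qquad j=m_b-n_r-D'\in[0,2k].$$
By (i), typicality and \eqref{eq:q}, we have $n_rq_t\ge(1-4\kappa)a=(1-\eta)a$ and $n_rq_t^2=o(a)$. Proposition \ref{prop:hidden} thus gives $|\EE f_{j+D}|\le e^{-\beta a+2Rk+o(a)}$. Using $\Sigma\succeq\nu^2I$ and the choice of $k$, we obtain
\begin{equation}\label{eq:vh}
\EE\big[(v^h)^\top\Sigma^{-1}v^h\,\mathbf 1_{\rm good}\big]\le M\nu^{-2}e^{-2\beta a+4Rk+o(a)}\le Me^{-(\beta-\beta_1)a+o(a)}.
\end{equation}
The lemma follows from \eqref{eq:vg}, \eqref{eq:vh} and Markov's inequality, for a small enough $c_1$.
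\end{proof}

\paragraph*{Adaptive samplers}
Let $c=c_1/3$, and suppose that a sampler has error at most $1/5$ and cost less than $e^{ca}$. Stop it after $e^{2ca}$ evaluations, with an arbitrary output. On pairs satisfying Assumption \ref{as}, this changes the output law by at most $e^{-ca}$. Run the stopped sampler on our random estimator, and call its output $Z$. By Lemma \ref{lem:accurate} and \eqref{eq:mass},
\begin{equation}\label{eq:success}
\PP(S(Z)>0)\ge\tfrac34-\tfrac15-o(1).
\end{equation}

Each evaluation of $s$ is determined by $d+1$ values of $Y$. So we may regard the sampler as reading $Y$ at no more than $e^{c_1a}$ distinct active grid pairs, chosen adaptively. Fix its internal randomness and $(B,\varsigma)$. Let $\PP_1$ be the law of its transcript, and let $\PP_0$ be the law when $F$ is replaced by $1+G$.

Let $I_r$ be the value of $v^\top\Sigma^{-1}v$ for the first $r$ pairs read, with $I_0=0$. It is determined by the first $r-1$ answers. Given these answers, the $r$th answer is Gaussian under both laws, with the same variance. By the Schur complement formula, the squared difference of the two means divided by this variance is $I_r-I_{r-1}$.

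Cut the transcript just before the first $r$ with $I_r>e^{-c_1a}$. By the chain rule, the KL divergence between the laws of the cut transcripts is at most $e^{-c_1a}/2$. Pinsker's inequality gives
$$\TV(\PP_0,\PP_1)\le e^{-c_1a/2}+\PP_0(\text{a cut occurs}).$$
Under $\PP_0$, the list of pairs is independent of $(B,\varsigma)$, and $I_r$ is nondecreasing in $r$. So by Lemma \ref{lem:mask}, the last term averages to at most $e^{-c_1a}$ over $(B,\varsigma)$.

Under $\PP_0$ the output is also independent of $(B,\varsigma)$, so $S(Z)>0$ has probability exactly $1/2$. In the actual experiment it therefore has probability $1/2+o(1)$. This contradicts \eqref{eq:success}. \qed

\end{document}
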